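\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\N}{\mathbb N}
\newcommand{\A}{\mathcal A}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\bf Inverse source problem for time fractional diffusion with a source that is switched off: sharp thresholds that depend on the denominator of the order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $f$ in the source $R(t)f(x)$ of a one-dimensional time fractional diffusion equation of order $0<\al<1$ from noisy samples of the state at time $T$. Tuan and Nane assume that $R$ is bounded away from zero. Here $R\not\equiv0$ may change sign and vanishes to infinite order at $T$. Put $q=1/b$ if $\al=a/b$ in lowest terms, and $q=0$ if $\al$ is irrational.

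If $R=O(\exp(-c(T-t)^{-\gamma}))$ with $\gamma=\al/(2-2q)$, then only finitely many cosine modes of $f$ are lost, and the remaining nonconstant modes are recovered at a polynomial minimax rate over Sobolev balls. For every smaller $\gamma$, the minimax risk can exceed any prescribed null sequence even when no nonconstant mode is lost. Every set of positive integers with $\sum p^{-\kappa}<\infty$, where $\kappa=2/(2+\al-2q)$, is the set of lost nonconstant modes of some smooth $R$ vanishing to infinite order at $T$. When $\kappa\le1$, this exponent cannot be increased. Such an $R$ can hide every source if and only if $1/\al$ is an integer.
\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{pde}
\begin{cases}
\partial_t^\al u-u_{xx}=R(t)f(x), & (x,t)\in(0,\pi)\times(0,T),\\
u_x(0,t)=u_x(\pi,t)=0,\qquad u(x,0)=0,
\end{cases}
\end{equation}
where $0<\al<1$ and
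\[
\partial_t^\al u(t)=\frac1{\Gamma(1-\al)}\int_0^t (t-s)^{-\al}u'(s)\,ds
\]
is the Caputo derivative. The real time factor $R\in C[0,T]$ is known, and $f\in L^2(0,\pi)$ is to be found from the final state. Let $\phi_0=\pi^{-1/2}$, $\phi_p(x)=\sqrt{2/\pi}\cos px$ for $p\in\N=\{1,2,\dots\}$, and $f_p=\langle f,\phi_p\rangle$. The eigenfunction expansion of the solution \cite{SY,TN} gives
\begin{equation}\label{mu}
u(\cdot,T)=\sum_{p\ge0}\mu_pf_p\phi_p,\qquad
\mu_p=\int_0^T s^{\al-1}E_{\al,\al}(-p^2s^\al)R(T-s)\,ds,
\end{equation}
where $E_{\al,\al}$ is the Mittag-Leffler function. We call mode $p$ \emph{lost} if $\mu_p=0$, and we put $Z(R)=\{p\in\N:\mu_p=0\}$.

Tuan and Nane \cite{TN} assume that $R\ge R_0>0$. Then $\mu_p\asymp p^{-2}$, and their truncated expansion recovers a source of smoothness $\beta$ from $n$ noisy samples with mean square error $O(n^{-2\beta/(2\beta+5)})$. A space-time fractional version of their model is studied in \cite{ST}. This rate cannot be improved, by standard arguments for mildly ill-posed problems (see \cite{Ca} and Lemma \ref{stat}). We therefore ask how far the hypothesis on $R$ can be relaxed. It excludes every source that has been switched off by the time of the measurement.

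Time factors that change sign are known to cause non-uniqueness. Slodi\v cka and Johansson \cite{SJ} give counterexamples for classical equations. Ashurov and Shakarova \cite{AS} give one for subdiffusion and express uniqueness through the vanishing of the $\mu_p$. For the heat equation, a source-free interval before $T$ leads to logarithmic stability \cite{LPYZ}. For fractional equations, memory makes it possible to identify a source from observations on a later time interval; see Kian, Liu and Yamamoto \cite{KLY}, Janno and Kian \cite{JK} and Yamamoto \cite{Ya}. We are not aware of earlier results on how fast $R$ must vanish at $T$ for a single final state to retain polynomial stability, or on how many modes can be lost when it vanishes more slowly.

We use the observation model of \cite{TN}:
\[
Y_i=u(x_i,T)+\sigma_i\epsilon_i,\qquad x_i=\pi\frac{2i-1}{2n},\qquad i=1,\dots,n.
\]
The $\epsilon_i$ are independent $N(0,1)$ variables, and the $\sigma_i\in[0,V]$ are unknown. The numbers $\beta,E,V>0$ are fixed throughout. We leave aside the mean of $f$, which is a single parameter, and the lost modes, which cannot be estimated. Thus we define
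\[
\mathcal F_R=\Big\{f=\sum_{p\in\N\setminus Z(R)}f_p\phi_p:\ \sum_p p^{2\beta}f_p^2\le E^2\Big\},\qquad
\mathcal E_n(R)=\inf_{\tilde f}\ \sup_{f\in\mathcal F_R,\ \sigma_i\le V}\mathbb E\|\tilde f-f\|_{L^2}^2,
\]
where the infimum is over all estimators.

We call $R$ \emph{flat} if $R(t)=O((T-t)^N)$ as $t\to T$ for every $N$. For a smooth $R$, this means that its extension by zero past $T$ is smooth. Put
\[
q=\begin{cases}1/b,&\al=a/b\text{ in lowest terms},\\ 0,&\al\text{ irrational},\end{cases}
\qquad
\gamma_\al=\frac{\al}{2-2q},\qquad \kappa_\al=\frac{2}{2+\al-2q}.
\]
Our first theorem gives the exact speed of switching off that guarantees a polynomial rate.

\begin{theorem}\label{T1}
Let $0<\al<1$.

\emph{(a)} Let $R\in C[0,T]$, $R\not\equiv0$, and suppose that $|R(t)|\le C\exp(-c(T-t)^{-\gamma_\al})$ for some $c,C>0$. Then there is a least $k\in\N$ such that
\[
k\al\notin\N\qquad\text{and}\qquad\int_0^T(T-t)^{-1-k\al}R(t)\,dt\ne0 .
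\]
The set $Z(R)$ is finite, and
\[
\mathcal E_n(R)\asymp n^{-2\beta/(2\beta+4k+5)}\qquad(n\to\infty),
\]
with constants that may depend on $R$. A truncated cosine expansion attains this rate.

\emph{(b)} Let $0<\gamma<\gamma_\al$, and let $\varepsilon_n\to0$ be any sequence. There is $R\in C^\infty[0,T]$ with $|R(t)|\le\exp(-(T-t)^{-\gamma})$ such that $Z(R)$ is empty and $\mathcal E_n(R)\ge\varepsilon_n$ for all large $n$.
\end{theorem}

Below this threshold, infinitely many modes can be lost. The next two theorems say how many.

\begin{theorem}\label{T2}
Let $0<\al<1$.

\emph{(a)} Let $0<\gamma<\gamma_\al$, and let $Z\subset\N$ satisfy $\sum_{p\in Z}p^{-\kappa_\al}<\infty$. There is $R\in C^\infty[0,T]$, $R\not\equiv0$, with $|R(t)|\le\exp(-(T-t)^{-\gamma})$ and $Z(R)=Z$.

\emph{(b)} If $R\in C[0,T]$ is flat and $R\not\equiv0$, then
\[
\liminf_{P\to\infty}\ P^{-\kappa_\al}\,\#\big(Z(R)\cap[P,2P]\big)<\infty .
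\]
\end{theorem}

\begin{theorem}\label{T3}
Let $0<\al<1$. If $1/\al\in\N$, there is a flat $R\in C^\infty[0,T]$, $R\not\equiv0$, such that $u(\cdot,T)=0$ for every $f\in L^2(0,\pi)$. If $1/\al\notin\N$, then every flat $R\in C[0,T]$ with $R\not\equiv0$ has $\mu_p\ne0$ for infinitely many $p$.
\end{theorem}

\begin{remark}\rm
Both exponents are discontinuous at every rational order. For example, $(\gamma_\al,\kappa_\al)=(\frac12,\frac43)$ at $\al=\frac12$, while the pair is close to $(\frac14,\frac45)$ at nearby irrational orders. We always have $\gamma_\al\le\frac12$. Hence every nonzero factor dominated by $\exp(-1/\sqrt{T-t})$ gives a polynomial rate for all $0<\al<1$, whatever its sign pattern.

We have $\kappa_\al>1$ when $a=1$, $\kappa_\al=1$ when $a=2$, and $\kappa_\al<1$ in all other cases. For $0<\theta\le1$, the modes $\lfloor j^{1/\theta}\rfloor$, $j\in\N$, can all be lost by a nonzero flat factor if $\theta<\kappa_\al$, and cannot if $\theta>\kappa_\al$. The orders $\al=2/b$ are borderline for Theorem \ref{T3} and need a separate argument.
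\end{remark}

\begin{remark}\rm
It is remarked in \cite{TN} that $-\partial_x^2$ may be replaced by other generators. Lemmas \ref{zeros} and \ref{local} below do not use the form of the spectrum. If the eigenvalues are $p^\theta$, they show that a nonzero flat factor can lose all modes $p\ge1$ when $\theta>2+\al-2q$, and cannot when $\theta<2+\al-2q$.

Theorem \ref{T2} determines an exponent but does not characterize all lost sets. Apart from the case covered by Theorem \ref{T3}, we do not decide sets with about $P^{\kappa_\al}$ elements in $[P,2P]$. Nor do we decide very unevenly distributed sets for which the series diverges.
\end{remark}

The proofs occupy the next section. Their main new point is that, when infinitely many modes of a flat factor are lost, the multiplier is a finite sum of rotations of one function that is holomorphic in a sector of opening $\pi(2+\al-2q)$. Several ingredients are borrowed. The passage from Mittag-Leffler asymptotics to moments of $R$ is familiar from work on sources that have stopped acting, such as \cite{Ya}. Lemma \ref{det} is a determinacy statement of classical type: for irrational $\al$ it is Hardy's condition \cite{Ha}, and missing moments were studied by Fuchs \cite{Fu}. Lemma \ref{crit} uses the argument behind Carlson's theorem. Lemma \ref{local} adapts Schwartz's use of compactness and analyticity to pass from a half-line to an interval \cite{Sc}.

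\section{Proof of main results}

We first fix notation. Put
\[
\rho=2+\al-2q\in(1,3),\qquad\text{so that}\qquad \kappa_\al=2/\rho,\quad \gamma_\al=\al/(\rho-\al).
\]
We write $w=\nu+iy$, and $\int_{(\nu)}$ denotes integration over the line $\re w=\nu$. The Mellin transform is $\hat g(w)=\int_0^\infty\la^{w-1}g(\la)\,d\la$. Sectors lie on the Riemann surface of the logarithm. For the Phragm\'en--Lindel\"of principle and bounded functions in a half-plane we refer to \cite{Bo}.

For a possibly complex function $r$ on $(0,\infty)$ with
\[
\|r\|^2:=\int_0^\infty|r(s)|^2s^{-1-\al}\,ds<\infty,
\]
define
\begin{gather*}
F_r(\la)=\la\int_0^\infty s^{\al-1}E_{\al,\al}(-\la s^\al)r(s)\,ds,\\
L_r(z)=\int_0^\infty e^{-zs}r(s)\,ds,\qquad m_r(w)=\int_0^\infty s^{-1-\al w}r(s)\,ds .
\end{gather*}
On $\re w=\frac12$, the last transform exists in the sense of Plancherel. For $\la>0$, the functional $r\mapsto F_r(\la)$ is continuous in $\|\cdot\|$, because its kernel is $O(\min(s^{\al-1},s^{-1-\al}))$.

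A \emph{flat profile} is a function $r(s)=R(T-s)$, extended by zero for $s>T$, where $R\in C[0,T]$ is flat. For a flat profile, $\mu_p=p^{-2}F_r(p^2)$ for $p\ge1$, and $m_r$ is entire and bounded on vertical strips.

For $0<\theta<1$ let
\[
\Phi_\theta(t)=\frac{\sin\pi\theta}{\pi}\,\frac{t}{1+2t\cos\pi\theta+t^2}.
\]
We use the standard formulas
\begin{gather}
\Phi_\theta(t)=\frac1\pi\sum_{j\ge1}(-1)^{j-1}\sin(\pi\theta j)\,t^{-j}\quad(|t|>1),\qquad
\hat\Phi_\theta(w)=\frac{\sin\pi\theta w}{\sin\pi w}\quad(|\nu|<1),\label{Phi}\\
\la s^{\al-1}E_{\al,\al}(-\la s^\al)=\int_0^\infty e^{-zs}\,\Phi_\al(\la z^{-\al})\,dz\qquad(\la,s>0).\label{spec}
\end{gather}
The second line is the Laplace inversion of $\la/(z^\al+\la)$ along the negative axis; see \cite{GKMR}.

The arithmetic of $\al$ enters through the common zeros of $\sin\pi w$ and $\sin\pi\al w$. If $\al=a/b$, put
\[
S(w)=\sin\pi qw,\qquad K=\Phi_q,\qquad (\A g)(\la)=\sum_{l=0}^{a-1}g\big(\la e^{i\pi q(a-1-2l)}\big).
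\]
If $\al$ is irrational, put
\[
S(w)=1,\qquad K(t)=\frac1{\pi(1+t)},\qquad (\A g)(\la)=\frac{g(\la e^{-i\pi\al})-g(\la e^{i\pi\al})}{2i}.
\]
In both cases, $\A$ uses a finite symmetric set $\Theta$ of angles of size at most $\pi(\al-q)$. For $j\in\N$, we have $S(j)=0$ exactly when $j\al\in\N$. Set
\[
\Pi(w)=\frac{\sin\pi\al w}{S(w)},\qquad D(w)=\Gamma(1+\al w)\frac{S(w)}{\sin\pi w}.
\]
Then $\A\la^{-w}=\Pi(w)\la^{-w}$, and
\begin{equation}\label{K}
K(t)=\frac1\pi\sum_{j\ge1}(-1)^{j-1}S(j)\,t^{-j}\quad(|t|>1),\qquad \A K=\Phi_\al\ \text{ on }(0,\infty).
\end{equation}
The second identity follows by comparing the two series. The poles of $K$ are simple and lie at $|t|=1$, $\arg t\in\pm\pi(1-q)+2\pi\mathbb Z$.

By \eqref{Phi} and \eqref{spec}, the Mellin transform of $tE_{\al,\al}(-t)$ is $\Pi D$. Fubini's theorem and Parseval's formula therefore give
\begin{equation}\label{rep}
F_r(\la)=\int_0^\infty L_r(z)\Phi_\al(\la z^{-\al})\,dz
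=\frac1{2\pi i}\int_{(1/2)}\Pi(w)D(w)m_r(w)\la^{-w}\,dw .
\end{equation}

We call a flat profile \emph{degenerate} if $m_r(j)=0$ for every $j\in\N$ with $j\al\notin\N$.

\begin{lemma}\label{asym}
Let $r$ be a flat profile. Then $F_r$ is bounded and holomorphic in $|\arg\la|<\pi(1-\al)/2$. Suppose that $r$ is not degenerate, and let $k$ be the least integer in $\N$ with $k\al\notin\N$ and $m_r(k)\ne0$. Then $\la^kF_r(\la)$ has a finite nonzero limit as $\la\to+\infty$.
\end{lemma}

\begin{proof}
Flatness gives $\int_0^\infty|L_r(z)|z^\nu dz<\infty$ for all $\nu\ge0$. Since $\Phi_\al$ is bounded and holomorphic in the stated sector, the first claim follows from \eqref{rep}.

The remainder of the series \eqref{Phi} after $N$ terms is $O(t^{-N-1})$ on all of $(0,\infty)$. Also $\int_0^\infty L_r(z)z^{\al j}dz=\Gamma(1+\al j)m_r(j)$. Hence
\[
F_r(\la)=\frac1\pi\sum_{j=1}^N(-1)^{j-1}\sin(\pi\al j)\,\Gamma(1+\al j)\,m_r(j)\,\la^{-j}+O(\la^{-N-1}).
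\]
Take $N=k$.
\end{proof}

If $r$ is degenerate, then $G(w)=m_r(w)S(w)/\sin\pi w$ is holomorphic in $\re w>0$. It satisfies
\begin{equation}\label{Gb}
|G(w)|\le Ce^{-\pi(1-q)|y|}\int_0^T s^{-1-\al\nu}|r(s)|\,ds
\end{equation}
whenever $|y|\ge1$ or $\nu$ is half an odd integer.

\begin{lemma}\label{det}
A degenerate flat profile with $|r(s)|\le C\exp(-cs^{-\gamma_\al})$ is identically zero.
\end{lemma}

\begin{proof}
Put $d=2-2q=\al/\gamma_\al$. The integral in \eqref{Gb} is at most $C\Gamma(d\nu)c^{-d\nu}$. The function
\[
H(\la)=\frac1{2\pi i}\int_{(\nu)}G(w)\la^{-w}dw
\]
does not depend on $\nu>0$ and is holomorphic in $|\arg\la|<\pi d/2$. If $\la=z^d$ with $\re z\ge1$, then $\pi d/2-|\arg\la|\ge d/|z|$. For $\nu$ half an odd integer, this gives
\[
|H(z^d)|\le C|z|\,\Gamma(d\nu)\,(c|z|)^{-d\nu}.
\]
Choosing $d\nu=c|z|+O(1)$, we obtain $|H(z^d)|\le Ce^{-c|z|/2}$ on $\re z\ge1$. The logarithmic integral of this bounded function over the boundary line is $-\infty$, so $H\equiv0$. Thus $G$, $m_r$ and $r$ vanish.
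\end{proof}

For a function $g$ on the sector $|\arg\la|<\pi\rho/2$, we write $g[\zeta]=g(\zeta^\rho)$, $\re\zeta>0$. Let $\G$ be the set of holomorphic functions $g$ on this sector with the following two properties:
\begin{itemize}
\item $g[\zeta]=O(|\zeta|^{-N})$ on $\re\zeta\ge1$, for every $N$;
\item $g[\zeta]=O(|\zeta|^{-\varepsilon})$ as $\zeta\to0$ in each smaller sector, for every $\varepsilon>0$.
\end{itemize}
For $g\in\G$ put
\[
\tau(g)=\sup\{t\ge0:\ e^{t\zeta}g[\zeta]\text{ is bounded on }\re\zeta\ge1\}.
\]

\begin{lemma}\label{type}
Let $g\in\G$, $g\not\equiv0$, and let $A>0$.

\emph{(i)} We have $\tau(g)<\infty$. The function $h[\zeta]=e^{\tau(g)\zeta}g[\zeta]$ belongs to $\G$, and $\tau(h)=0$.

\emph{(ii)} If $g[\zeta]=O(e^{-A|\zeta|})$ at infinity along one ray $\arg\zeta=\psi$ with $|\psi|<\pi/2$, then $\tau(g)\ge A$.

\emph{(iii)} If $(\A g)(\la)=O(\exp(-A\la^{1/\rho}))$ as $\la\to+\infty$, then $\tau(g)\ge A$.
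\end{lemma}

\begin{proof}
For $0\le t<\tau(g)$, apply the Phragm\'en--Lindel\"of principle to $\zeta^Ne^{t\zeta}g[\zeta]$. It gives
\[
|g[\zeta]|\le C_N|\zeta|^{-N}e^{-t(\re\zeta-1)}\qquad(\re\zeta\ge1),
\]
with $C_N$ independent of $t$. Letting $t\uparrow\tau(g)$ proves (i).

In (ii), the ray divides $\re\zeta\ge1$ into two angles of opening less than $\pi$. The function $e^{A\zeta}g[\zeta]$ is of exponential type and is bounded on their sides. Hence it is bounded.

If $\al=q$, then $\A g=g$, and (iii) follows from (ii). Let $\al>q$. Rotating the rays of integration gives $\widehat{\A g}=\Pi\hat g$ in $\re w>0$. On the lines $\nu=(j+\frac12)/\al$, $j\in\N$, we have
\[
|\widehat{\A g}(w)|\le C\big(1+\Gamma(\rho\nu)A^{-\rho\nu}\big),\qquad |\Pi(w)|\ge\tfrac12e^{\pi(\al-q)|y|},
\]
with $C$ independent of $j$. Mellin inversion yields
\[
|g[\zeta]|\le C\zeta^{-\rho\nu}\big(1+\Gamma(\rho\nu)A^{-\rho\nu}\big)\qquad(\zeta>0).
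\]
With $\rho\nu=A\zeta+O(1)$, the right side is $O(e^{-A\zeta})$. Now apply (ii).
\end{proof}

\begin{lemma}\label{zeros}
Let $r\not\equiv0$ be a flat profile such that $F_r$ has arbitrarily large positive zeros. Then $F_r=\A g$ for some $g\in\G$, $g\not\equiv0$. Moreover, if $n_r(\la)$ is the number of zeros of $F_r$ in $[\la,4\la]$, then
\[
\liminf_{\la\to\infty}\la^{-1/\rho}n_r(\la)<\infty .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{asym}, $r$ is degenerate. Thus $Dm_r=\Gamma(1+\al w)G$ is holomorphic in $\re w>0$. By \eqref{Gb} and Stirling's formula,
\[
|D(w)m_r(w)|\le C_\nu(1+|y|)^{\al\nu+1/2}e^{-\pi\rho|y|/2},
\]
locally uniformly in $\nu>0$. Define
\[
g(\la)=\frac1{2\pi i}\int_{(\nu)}D(w)m_r(w)\la^{-w}dw .
\]
This function does not depend on $\nu>0$, is holomorphic in $|\arg\la|<\pi\rho/2$, and is not identically zero. By \eqref{rep}, $F_r=\A g$.

With $\delta=\pi\rho/2-|\arg\la|$, we have $|g(\la)|\le C_\nu|\la|^{-\nu}\delta^{-\al\nu-3/2}$. Small values of $\nu$ give the required bound at the origin. On $\re\zeta\ge1$ we have $\delta\ge\rho/|\zeta|$, so
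\[
|g[\zeta]|\le C_\nu|\zeta|^{3/2-(\rho-\al)\nu}.
\]
Since $\rho>\al$ and $\nu$ is arbitrary, $g\in\G$.

By Lemma \ref{asym}, $F_r$ is a bounded holomorphic function of $z=\la^{1/(1-\al)}$ in $\re z>0$. Fix $\la>0$, and divide out the Blaschke factors of the zeros in $[\la,4\la]$. At the point corresponding to $\la$, each factor has modulus at most $e^{-c}$, where $c=c(\al)>0$. Therefore $|F_r(\la)|\le Ce^{-cn_r(\la)}$. If $\la^{-1/\rho}n_r(\la)\to\infty$, then Lemma \ref{type}(iii) applies for every $A$. This contradicts Lemma \ref{type}(i).
\end{proof}

The next lemma treats the borderline orders.

\begin{lemma}\label{crit}
Let $\al=2/b$ with $b\ge3$ odd. If $r$ is a flat profile and $F_r(p^2)=0$ for all large integers $p$, then $r\equiv0$.
\end{lemma}

\begin{proof}
Suppose that $r\not\equiv0$, and take $g$ from Lemma \ref{zeros}. Here $\rho=2$. With $\theta=\pi/(2b)\le\pi/6$, we have
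\[
F_r(\zeta^2)=g[\zeta e^{i\theta}]+g[\zeta e^{-i\theta}].
\]
Let $\tau=\tau(g)$ and $h[\zeta]=e^{\tau\zeta}g[\zeta]$, so that $h\in\G$ and $\tau(h)=0$. Write $\tau\sin\theta=j\pi+\varphi$, where $j$ is an integer and $0\le\varphi<\pi$. Put
\[
H(\zeta)=e^{-i\varphi\zeta}h[\zeta e^{i\theta}]+e^{i\varphi\zeta}h[\zeta e^{-i\theta}].
\]
For integers $p\ge1$ we have $F_r(p^2)=(-1)^{jp}e^{-\tau p\cos\theta}H(p)$. Hence $H$ vanishes at all large integers.

For large $|\zeta|$ in the sector $|\arg\zeta|\le\pi/6$, we have $|H(\zeta)|\le Ce^{\varphi|\im\zeta|}$. So $H(\zeta)/\sin\pi\zeta$ is bounded and holomorphic there; near the integers this follows from the maximum principle. On the two sides of the sector, it is $O(e^{-c|\zeta|})$ with $c=(\pi-\varphi)/2>0$. The Phragm\'en--Lindel\"of principle gives
\[
|H(\zeta)|\le Ce^{\pi|\im\zeta|-c\re\zeta}.
\]

If $\varphi=0$, then $H(\zeta)=(\A h)(\zeta^2)$, and Lemma \ref{type}(iii) gives $\tau(h)>0$. If $\varphi>0$, we write
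\[
h[\zeta e^{i\theta}]=e^{i\varphi\zeta}H(\zeta)-e^{2i\varphi\zeta}h[\zeta e^{-i\theta}].
\]
On a ray $\arg\zeta=\psi$ with $\psi>0$ small, both terms on the right decay exponentially. Lemma \ref{type}(ii) again gives $\tau(h)>0$. In both cases we have a contradiction.
\end{proof}

We turn to the examples. They are first built on the half-line $s>0$ and then moved into $(0,T]$. Fix $0<\gamma<\gamma_\al$, and choose $\eta\in(0,1)$ so close to $1$ that
\begin{equation}\label{eta}
\gamma<\frac{\al}{\rho/\eta-\al}.
\end{equation}
Let $\X$ be the space of functions $r$ on $(0,\infty)$ that are smooth on $(0,T]$ and for which the seminorms
\[
\|r\|\qquad\text{and}\qquad |r|_j=\sup_{0<s\le T}e^{s^{-\gamma}}|r^{(j)}(s)|\quad(j\ge0)
\]
are finite. This space is complete. Let $\Sigma$ be the closed sector $|\arg\la|\le\pi\rho/2$.

\begin{lemma}\label{prof}
Let $g$ be bounded and continuous on $\Sigma$ and holomorphic inside it. Let $c_1,c_2,\dots$ be numbers with $c_j=0$ whenever $j\al\in\N$. For every $N\ge0$, suppose that
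\[
g_N(\la):=g(\la)-\sum_{j=1}^Nc_j\la^{-j}=O(|\la|^{-N-1})\qquad(\la\to\infty\text{ in }\Sigma)
\]
and
\begin{equation}\label{JN}
J_N:=\int_0^\infty t^{N-1/2}\sup_{\la\in\Sigma,\,|\la|=t}|g_N(\la)|\,dt\le J\,C_0^N(N+1)^{\rho N/\eta}.
\end{equation}
Then there is $r\in\X$ with $F_r=\A g$. Each seminorm of $r$ is at most $CJ$, where $C$ depends only on the seminorm and on $\al,\gamma,\eta,T,C_0$.
\end{lemma}

\begin{proof}
For $|\psi|\le\pi\rho/2$ and $0<\nu<1$, rotation of the ray of integration gives
\[
\hat g(w)=e^{i\psi w}\Big(\int_0^1t^{w-1}g(te^{i\psi})dt+\int_1^\infty t^{w-1}g_N(te^{i\psi})dt+\sum_{j=1}^N\frac{c_je^{-ij\psi}}{j-w}\Big).
\]
This formula continues $\hat g$ to $0<\nu<N+1$, with at most simple poles at the integers $j$ such that $j\al\notin\N$. For $N<\nu<N+1$, the bracket equals $\int_0^\infty t^{w-1}g_N(te^{i\psi})dt$. Take $\psi=\pm\pi\rho/2$, with the sign of $y$. We obtain
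\[
|\hat g(w)|\le J_Ne^{-\pi\rho|y|/2}\qquad(\nu=N+\tfrac12).
\]
We also obtain $\hat g(w)=O(e^{-\pi\rho|y|/2})$ as $|y|\to\infty$, uniformly for $\frac12\le\nu\le N+\frac12$.

The function $1/D$ is entire and vanishes at the poles of $\hat g$. Thus $m=\hat g/D$ is holomorphic in $\re w>0$. We have $|\sin\pi w/S(w)|\le Ce^{\pi(1-q)|y|}$, and Stirling's formula gives
\[
|\Gamma(1+\al w)|^{-1}\le C^{\nu}|w|^{-\al\nu-1/2}e^{\pi\al|y|/2}\qquad(\nu\ge\tfrac12).
\]
The exponential factors cancel, so
\begin{equation}\label{mb}
|m(w)|\le C^{N+1}J_N\,|w|^{-\al\nu-1/2}\qquad(\nu=N+\tfrac12).
\end{equation}
In the same way, $m(w)\to0$ as $|y|\to\infty$, uniformly for $\frac12\le\nu\le N+\frac12$.

Define
\[
r(s)=\frac{\al}{2\pi i}\int_{(1/2)}m(w)s^{\al w}dw
\]
in the sense of Plancherel. Then $m_r=m$ on this line, and $\|r\|\le CJ_0$ by \eqref{mb}. Formula \eqref{rep} and Mellin inversion give $F_r=\A g$.

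Move the line to $\nu=N+\frac12$, where $\al\nu\ge j+2$. The integral then converges absolutely and can be differentiated $j$ times. By \eqref{JN} and \eqref{mb},
\[
|r^{(j)}(s)|\le J\,C_j^{N}N^{(\rho/\eta-\al)N}s^{\al(N+1/2)-j}.
\]
Minimizing over $N$ and using \eqref{eta} gives $|r|_j\le CJ$.
\end{proof}

\begin{lemma}\label{half}
Let $\Lambda\subset(0,\infty)$ satisfy $\sum_{\la\in\Lambda}\la^{-1/\rho}<\infty$.

\emph{(i)} For every $\la_0\in(0,\infty)\setminus\Lambda$, there is $r^0\in\X$ with $F_{r^0}=0$ on $\Lambda$ and $F_{r^0}(\la_0)=1$.

\emph{(ii)} There is a measurable family $(r_\xi)_{\xi>0}$ in $\X$ such that $F_{r_\xi}(\la)=\Phi_\al(\la/\xi)$ for all $\la\in\Lambda$. Each seminorm of $r_\xi$ is at most $C\xi^{3/4}\exp(C\xi^{1/\rho})$, with $C$ independent of $\xi$.
\end{lemma}

\begin{proof}
Let $W=\{\la^{1/\rho}e^{i\theta/\rho}:\la\in\Lambda,\ \theta\in\Theta\}$. This set is symmetric under conjugation, lies in $|\arg\omega|\le\pi(\al-q)/\rho$, and satisfies $\sum_{\omega\in W}|\omega|^{-1}<\infty$. Put
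\[
\Omega(\zeta)=e^{-(\zeta+1)^\eta}\prod_{\omega\in W}\frac{\omega-\zeta}{\omega+2+\zeta},\qquad\re\zeta>-1 .
\]
The product is a Blaschke product for this half-plane, so $|\Omega|\le1$ there. Together with Cauchy's estimate, this gives
\begin{equation}\label{Om1}
|\Omega(\zeta)|\le Ce^{-c|\zeta|^\eta},\qquad|\Omega'(\zeta)|\le1\qquad(\re\zeta\ge0).
\end{equation}
If $\pi(1-q)/\rho\le|\arg\zeta|\le\pi/2$, then $|\omega-\zeta|\ge c|\omega|$ for all $\omega\in W$. The reciprocal of each factor is then at most $1+C(1+|\zeta|)/|\omega|$ in modulus. Hence, for these $\zeta$,
\begin{equation}\label{Om2}
|\Omega(\zeta)|^{-1}\le Ce^{C|\zeta|}.
\end{equation}

For (i), take $g[\zeta]=\Omega(\zeta)h(\zeta)$, where $h$ is a polynomial that vanishes at all but exactly one of the points $\la_0^{1/\rho}e^{i\theta/\rho}$, $\theta\in\Theta$. Then $\A g=0$ on $\Lambda$ and $(\A g)(\la_0)\ne0$. By \eqref{Om1}, Lemma \ref{prof} applies with all $c_j=0$. A multiple of the resulting function is $r^0$.

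For (ii), let $\zeta_1,\dots,\zeta_\ell$ be the poles of $\zeta\mapsto K(\zeta^\rho/\xi)$ in $\re\zeta\ge0$. There are two or four of them. They have modulus $\xi^{1/\rho}$ and lie in the region where \eqref{Om2} holds. Define
\[
g_\xi[\zeta]=K(\zeta^\rho/\xi)\,B_\xi(\zeta),\qquad B_\xi(\zeta)=\prod_{i=1}^{\ell}\Big(1-\frac{\Omega(\zeta)}{\Omega(\zeta_i)}\Big).
\]
The poles are cancelled, and $B_\xi=1$ on $W$. By \eqref{K}, $(\A g_\xi)(\la)=\Phi_\al(\la/\xi)$ for $\la\in\Lambda$. We verify the hypotheses of Lemma \ref{prof} with
\[
c_j=\pi^{-1}(-1)^{j-1}S(j)\,\xi^j .
\]

Let $Q$ denote any quantity of the form $C\exp(C\xi^{1/\rho})$, with $C$ independent of $\xi$ and $N$. Write $t=|\la|=|\zeta|^\rho$. By \eqref{Om1} and \eqref{Om2}, the $i$th factor of $B_\xi$ is at most $Q\min(1,|\zeta-\zeta_i|)$ in modulus.

For $t\le2\xi$, scaling to $\xi=1$ shows that $|K(\zeta^\rho/\xi)|\le C\prod_i|\zeta_i|/|\zeta-\zeta_i|$. Since $1/\rho>1/4$, it follows that
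\begin{equation}\label{small}
|g_\xi(\la)|\le Q\,\xi^{1/4}\qquad(t\le2\xi).
\end{equation}
For $t\ge2\xi$ we have
\[
|K(\la/\xi)|\le C\xi/t,\qquad |B_\xi|\le Q\min(1,|\zeta|)\le Qt^{1/4},\qquad |B_\xi-1|\le Qe^{-c|\zeta|^\eta}.
\]
Using the series in \eqref{K}, we get, for $t\ge2\xi$,
\begin{equation}\label{large}
|g_\xi(\la)|\le Q\,\xi t^{-3/4},\qquad
|(g_\xi)_N(\la)|\le C(\xi/t)^{N+1}+Q(\xi/t)\exp(-ct^{\eta/\rho}).
\end{equation}

The bound \eqref{small} and the first bound in \eqref{large} give $J_0\le Q\xi^{3/4}$. For $N\ge1$, use \eqref{small} and $|c_j|\le\xi^j$ on $t\le2\xi$, and the second bound in \eqref{large} on $t\ge2\xi$. This gives
\[
J_N\le Q\,C^N\big(\xi^{N+1/2}+\xi N^{\rho N/\eta}\big).
\]
Finally, $\xi^{N-1/2}\le(\rho N)^{\rho N}\exp(\xi^{1/\rho})$. Hence \eqref{JN} holds with $J=Q\xi^{3/4}$ and with $C_0$ independent of $\xi$, and Lemma \ref{prof} provides $r_\xi$. Measurability in $\xi$ follows from the explicit formulas.
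\end{proof}

\begin{lemma}\label{local}
Let $\Lambda\subset(0,\infty)$ satisfy $\sum_{\la\in\Lambda}\la^{-1/\rho}<\infty$, and let $\la_0\in(0,\infty)\setminus\Lambda$. There is a real $r\in\X$ that vanishes on $[T,\infty)$ and satisfies $F_r=0$ on $\Lambda$ and $F_r(\la_0)=1$.
\end{lemma}

\begin{proof}
Take $r^0$ from Lemma \ref{half}(i). Take $r_\xi$ from Lemma \ref{half}(ii), applied to $\Lambda'=\Lambda\cup\{\la_0\}$. Let $\mathcal H$ be the Hilbert space of functions $v$ with $\|v\|<\infty$ that vanish on $(0,T/2)$. By the Cauchy--Schwarz inequality,
\[
|L_v(z)|\le C\|v\|\,z^{-1-\al/2}e^{-zT/4}\qquad(v\in\mathcal H,\ z>0).
\]
Define
\[
\mathcal Sv=\int_0^\infty L_v(z)\,r_{z^\al}\,dz .
\]
In each seminorm of $\X$, the integrand is bounded by
\[
C\|v\|\,z^{-1+\al/4}\exp\big(Cz^{\al/\rho}-zT/4\big).
\]
This is integrable because $\al<\rho$. Thus $\mathcal Sv\in\X$. By Lemma \ref{half}(ii) and the first formula in \eqref{rep},
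\begin{equation}\label{same}
F_{\mathcal Sv}=F_v\quad\text{on }\Lambda'.\end{equation}

Choose a smooth function $\chi$ with $\chi=0$ on $(0,T/2]$ and $\chi=1$ on $[T,\infty)$. The operator $\chi\mathcal S$ on $\mathcal H$ is a norm-convergent integral of rank-one operators, so it is compact. We claim that
\begin{equation}\label{onto}
(I-\chi\mathcal S)\mathcal H+C_c^\infty(T/2,T)=\mathcal H .
\end{equation}
The left side contains a closed subspace of finite codimension, so it is closed. Let a continuous functional $v\mapsto\int_{T/2}^\infty hv\,ds$ annihilate it. Then $h=0$ almost everywhere on $(T/2,T)$. Also $\int hv\,ds=\int h\chi\mathcal Sv\,ds$ for every $v\in\mathcal H$, and Fubini's theorem gives
\[
h(s)=\int_0^\infty e^{-zs}\Big(\int_{T/2}^\infty h\,\chi\,r_{z^\al}\Big)dz\qquad\text{for almost every }s>T/2 .
\]
The inner integral is $O(\exp(Cz^{\al/\rho}))$, so the right side is holomorphic in $\re s>0$. It vanishes on an interval, and therefore $h=0$. This proves \eqref{onto}.

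By \eqref{onto}, there are $v\in\mathcal H$ and $v_0\in C_c^\infty(T/2,T)$ with $\chi r^0=v-\chi\mathcal Sv-v_0$. Put
\[
r=r^0+\mathcal Sv-v=(1-\chi)(r^0+\mathcal Sv)-v_0 .
\]
The first expression and \eqref{same} show that $F_r=F_{r^0}$ on $\Lambda'$. The second shows that $r\in\X$ and that $r=0$ on $[T,\infty)$. The real part of $r$ has the same properties.
\end{proof}

The last lemma is the standard passage from multipliers to minimax risk; compare \cite{Ca,Ts}. For $k=0$, part (i) shows that the rate in \cite{TN} is optimal.

\begin{lemma}\label{stat}
\emph{(i)} If $k\ge0$ and $|\mu_p|\asymp p^{-2k-2}$ for all large $p$, then $\mathcal E_n(R)\asymp n^{-2\beta/(2\beta+4k+5)}$.

\emph{(ii)} If $p\in\N$ and $0<n\mu_p^2\le V^2/(4E^2)$, then $\mathcal E_n(R)\ge E^2p^{-2\beta}/4$.
\end{lemma}

\begin{proof}
Let $1\le p<n$ and $j\ge1$. The sum $\frac\pi n\sum_i\phi_p(x_i)\phi_j(x_i)$ equals $1$ if $j=p$, equals $(-1)^l$ if $j=2ln\pm p$ with $l\ge1$, and vanishes otherwise \cite[Lemma 2.3]{TN}. In (i) we have $|\mu_jf_j|\le Cj^{-2}$. Hence $U_p=\frac\pi n\sum_iY_i\phi_p(x_i)$ has mean $\mu_pf_p+O(n^{-2})$ and variance at most $\pi V^2/n$. For $M<n$, the estimator
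\[
\tilde f=\sum_{1\le p\le M,\ p\notin Z(R)}\mu_p^{-1}U_p\,\phi_p
\]
therefore has risk at most $CM^{4k+5}/n+E^2M^{-2\beta}$. The choice $M\asymp n^{1/(2\beta+4k+5)}$ gives the upper bound.

For the lower bounds, take every $\sigma_i$ equal to $V$. In (i), let $M=\lceil C_1n^{1/(2\beta+4k+5)}\rceil$ and $\delta=E(2M)^{-\beta}M^{-1/2}$. For large $n$ we have $2M<n$, and all sources $\sum_{M<p\le2M}\pm\delta\phi_p$ belong to $\mathcal F_R$. Changing one sign gives Kullback--Leibler divergence $2n\mu_p^2\delta^2/(\pi V^2)$, which is at most $\frac12$ if $C_1$ is large. Assouad's lemma \cite{Ts} gives $\mathcal E_n(R)\ge cM\delta^2\asymp M^{-2\beta}$.

In (ii), the laws for the two sources $\pm Ep^{-\beta}\phi_p$ have divergence at most $2nE^2\mu_p^2/V^2\le\frac12$. Their total variation distance is therefore at most $\frac12$, and the two-point bound gives the claim.
\end{proof}

We can now prove the theorems. If $r\in\X$ is real and vanishes on $[T,\infty)$, then $R(t)=r(T-t)$ belongs to $C^\infty[0,T]$ and satisfies $|R(t)|\le|r|_0\exp(-(T-t)^{-\gamma})$.

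We shall twice combine countably many such functions $r_i$, normalized by $F_{r_i}(\la_i)=1$. Choose $e_i>0$ so small that $\sum e_ir_i$ converges absolutely in every seminorm of $\X$ and $\sum e_i|r_i|_0\le1$. Let the $t_i$ be independent and uniform on $(0,e_i)$, and put
\begin{equation}\label{sum}
r=\sum_it_ir_i .
\end{equation}
Then $F_r(\la_i)$ is the sum of $t_i$ and a variable independent of $t_i$. Almost surely, therefore, $F_r(\la_i)\ne0$ for every $i$. We fix such a realization.

\begin{proof}[Proof of Theorem \ref{T1}]
In (a), Lemma \ref{det} shows that $r(s)=R(T-s)$ is not degenerate, so $k$ exists. Lemma \ref{asym} gives $|\mu_p|\asymp p^{-2k-2}$ for large $p$. Hence $Z(R)$ is finite, and Lemma \ref{stat}(i) gives the rate.

For (b), choose integers $n_1<n_2<\cdots$ such that $\varepsilon_n\le E^22^{-2\beta j}/4$ whenever $n\ge n_j$. For each $p\in\N$, let $r_p$ be given by Lemma \ref{local} with
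\[
\la_0=p^2,\qquad\Lambda=\{4^j:j\in\N\}\setminus\{p^2\}.
\]
Form the sum \eqref{sum}, requiring also that $e_{2^j}^2\le V^2/(4E^2n_{j+1})$. Then $Z(R)$ is empty. For $p=2^j$ we have $F_r(p^2)=t_p$, so $0<\mu_p\le e_p$. Lemma \ref{stat}(ii) gives
\[
\mathcal E_n(R)\ge E^22^{-2\beta j}/4\ge\varepsilon_n\qquad(n_j\le n\le n_{j+1}).
\]
These ranges cover all $n\ge n_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
In (a), the set $\Lambda=\{p^2:p\in Z\}$ satisfies the hypothesis of Lemma \ref{local}, because $\kappa_\al=2/\rho$. Apply that lemma to every $\la_0\in\{p^2:p\in\N\setminus Z\}\cup\{2\}$, and form the sum \eqref{sum}. Then $Z(R)=Z$. Also $R\not\equiv0$, since $F_r(2)\ne0$.

Part (b) is clear if $Z(R)$ is finite. Otherwise it follows from Lemma \ref{zeros} with $\la=P^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Let $1/\al\in\N$. Then $\rho=2-\al<2$, so $\sum_{p\ge1}p^{-2/\rho}<\infty$. Apply Lemma \ref{local} twice: with $\Lambda=\{p^2:p\in\N\}\cup\{3\}$ and $\la_0=2$, and with $\Lambda=\{p^2:p\in\N\}\cup\{2\}$ and $\la_0=3$. This gives two linearly independent smooth flat factors for which $\mu_p=0$ for all $p\ge1$. Some nonzero real combination of them also has $\mu_0=0$. By \eqref{mu}, its final state vanishes for every $f$.

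Now let $1/\al\notin\N$, and suppose that a flat $R\not\equiv0$ loses all but finitely many modes. If $\al$ is irrational, or if $\al=a/b$ with $a\ge3$, then $\kappa_\al<1$, which contradicts Theorem \ref{T2}(b). The remaining case $a=2$ is excluded by Lemma \ref{crit}.
\end{proof}

\end{document}
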